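\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Infinite-dimensional widths and an $h$-principle for uniformly elliptic equations of order four and higher}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kounchev generalized Kolmogorov widths by using solution spaces of elliptic equations as approximating subspaces, with the order of the equation in the role of the dimension. We show that from order four on the order does not limit approximation, even if the ellipticity constant is fixed. Let $n\geq2$, $M\geq2$ and $0<\theta<1$. Every finite family of smooth functions on the closed unit ball of $\R^n$ can be approximated in $C^{2M-1,\theta}$ by solutions of one real scalar equation of order $2M$ in non-divergence form, with analytic coefficients, no lower order terms, and an absolute ellipticity constant $\kappa_0$. This is false for $M=1$, and false in $W^{2M,1}$. If measurable coefficients are allowed, then the strong solutions of a single such equation are dense in $C^{2M-1}$. For smooth operators without lower order terms and with a fixed ellipticity constant $\kappa\geq\kappa_0$, the $L_2$-width of the set $\{\|\Delta^pu\|_{L_2}\leq1\}$ is zero exactly when $M\geq p+2$.
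\end{abstract}

\section{Introduction}

The theory of widths began when Kolmogorov \cite{kolmogorov} found the best $N$-dimensional subspaces for the $L_2$-approximation of the functions on an interval with $\|f^{(p)}\|_{L_2}\leq1$. In the unit ball $B\subset\R^n$, $n\geq2$, the corresponding set is
\[
K_p^{\ast}:=\Big\{u\in H^{2p}(B):\int_B|\Delta^pu|^2dx\leq1\Big\}.
\]
It contains an infinite-dimensional space of polyharmonic functions, so its Kolmogorov widths are infinite. Kounchev \cite{kounchev1} therefore approximated it by the solution spaces
\[
S(Q):=\{u\in H^{2M}(B):Qu=0\}
\]
of uniformly strongly elliptic operators $Q$ of order $2M$. These spaces form a hierarchy in which the order takes the place of the dimension.

The question behind this proposal is whether the order measures the approximating power of $S(Q)$. On an interval it does, since there $\dim S(Q)=2M$. In several variables one expects to need some control of the coefficients. We shall allow only real operators without lower order terms and with a fixed ellipticity constant $\kappa$:
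\begin{equation}
Q=A(x,\partial)=\sum_{|\alpha|=2M}A_\alpha(x)\partial^\alpha,\qquad
\kappa^{-1}|\xi|^{2M}\leq A(x,\xi)\leq\kappa|\xi|^{2M}.\label{class}
\end{equation}
For $M=1$ the solutions of such equations obey the maximum principle and the Krylov--Safonov estimate \cite{ks}. Hence there are polynomials which they cannot approximate.

We prove that nothing of this kind remains for $M\geq2$. There is an absolute constant $\kappa_0$, independent of $n\geq2$ and $M\geq2$, for which the following holds.

\begin{enumerate}
\item Every finite family in $C^{2M}(\overline B)$ can be approximated in $C^{2M-1,\theta}(\overline B)$, $0<\theta<1$, by solutions of \emph{one} equation (\ref{class}) with $\kappa=\kappa_0$ and analytic coefficients (Theorem \ref{Tmain}). The equation depends on the family and on the accuracy. In the language of \cite{gromov} this is a dense $h$-principle. It fails in $W^{2M,1}(B)$.

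\item There is a \emph{single} operator (\ref{class}) with $\kappa=\kappa_0$ and measurable coefficients whose solutions in $\bigcap_{q<\infty}W^{2M,q}(B)$ are dense in $C^{2M-1}(\overline B)$ (Theorem \ref{Tdense}).

\item For $\kappa\geq\kappa_0$, the width of $K_p^\ast$ with respect to the smooth operators (\ref{class}) is positive for $M=p+1$ and zero for all $M\geq p+2$ (Theorem \ref{Twidths}).
\end{enumerate}

Here is the idea of the proof. A Gaussian with a quadratic phase solves a fourth order elliptic equation in the plane whose coefficients depend on one variable. This produces a wave trapped in a layer. Using layers of very different thickness, we obtain operators on the torus with arbitrarily many periodic solutions and the same ellipticity constant. After rescaling, these solutions are small in $C^3$ but not in $C^4$. A small change of the coefficients then turns their large multiples into exact correctors for all polynomials up to any prescribed degree.

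\section{Kounchev's widths -- a reminder}

For $S,K\subset L_2(B)$ put $\dist(S,K):=\sup_{f\in K}\inf_{u\in S}\|f-u\|_{L_2}$. Let $p\geq1$ and $\widetilde S_p:=S(\Delta^p)$. The main theorem of \cite{kounchev1} concerns the spaces $S(Q)\oplus F_N$ with $\dim F_N=N$. It states that their distance to $K_p^\ast$ is infinite if $M<p$. For $M=p$ it states that the best choice is $\widetilde S_p$ together with the $N$ longest finite principal axes of the ellipsoid $K_p^\ast$. The sequel \cite{kounchev2} computes, again for $M\leq p$, the widths for a hierarchy of piecewise solutions of factorized equations; see also \cite{kounchev3}. Our proofs do not use these results.

\begin{definition}
Let $\mathcal E_M(\kappa)$ be the set of operators (\ref{class}) with real coefficients in $C^\infty(\overline B)$. The corresponding \textbf{width} is
\[
d_M(K_p^\ast;\kappa):=\inf_{Q\in\mathcal E_M(\kappa)}\dist(S(Q),K_p^\ast).
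\]
\end{definition}

This class is smaller than the one in \cite{kounchev1}. So whenever $d_M(K_p^\ast;\kappa)=0$, the infimum considered there vanishes too, for every $N$.

Several earlier results are related to ours. Gadgil \cite{gadgil} placed suitable spaces of analytic functions inside the kernel of an elliptic operator whose order depends on the space. Camar-Eddine and Seppecher \cite{cs} showed that limits of elastic energies are very general when the contrast is unbounded. Pli\'s \cite{plis} found smooth elliptic equations with compactly supported solutions. That mechanism is absent from Theorem \ref{Tmain}, where the coefficients are analytic. For \emph{systems} with the Legendre--Hadamard condition, Le Dret \cite{ledret} showed that energy bounds can fail in a laminate, and M\"uller and \v Sver\'ak \cite{ms} constructed very irregular solutions by convex integration. In the present problem the equation is scalar, its order and ellipticity constant are fixed, and arbitrarily many functions have to solve it simultaneously. The last requirement prevents us from simply reading off the coefficients from the solutions point by point.

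\section{Elliptic operators with periodic coefficients}\label{Speriodic}

In this section and in the Appendix solutions may be complex, but coefficients are real. We write $(s,t)$ for a point of the plane, $\T=\R/2\pi\mathbb Z$, and $D=-i\,d/dt$. A vector $a=(a_0,\dots,a_4)\in\R^5$ is identified with the form $a(\xi)=\sum_ra_r\xi_1^{4-r}\xi_2^r$. It is called \emph{positive} if $a(\xi)>0$ for all real $\xi\neq0$. With the bilinear dot product we put
\[
Ju:=(\partial_s^{4-r}\partial_t^ru)_{r=0}^4,\qquad Q_au:=a\cdot Ju,\qquad
J_kv:=(k^{-r}D^rv)_{r=0}^4 .
\]
Thus $J(e^{iks}v(t))=k^4e^{iks}J_kv$. Our background form is
\[
a^\circ(\xi):=(\xi_2^2+\xi_1^2)(\xi_2^2+2\xi_1^2).
\]
We begin with the trapped wave $e^{is}\phi(t)$.

\begin{lemma}\label{Lwave}
There are $T>0$, a smooth $b:\R\to\R^5$ with $b_4=0$ and compact support in $(-T,T)$, and a smooth $\phi:\R\to\mathbb C$, such that:

1. The form $a^\circ+b(t)$ is positive for all $t$, and $(a^\circ+b)\cdot J_1\phi=0$.

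2. $\phi=c_0e^{t}$ for $t\leq-T$, and $\phi=c_1e^{-t}+c_2e^{-\sqrt2t}$ for $t\geq T$, where $c_1c_2\neq0$.

3. For every $t$ the real and imaginary parts of $(\phi,D\phi,D^2\phi,D^3\phi)(t)$ are linearly independent.
\end{lemma}

\begin{proof}
Call $\Phi\in\mathbb C^5$ \emph{admissible} if $\operatorname{Re}\Phi$ and $\operatorname{Im}\Phi$ are linearly independent and $a\cdot\Phi=0$ for some positive $a$. This property is invariant under multiplication by non-zero complex numbers. It is also open: for $\Phi'$ near $\Phi$, the projection of $a$ onto $\{\operatorname{Re}\Phi',\operatorname{Im}\Phi'\}^\perp$ is positive and depends smoothly on $\Phi'$. For non-real $w$ the vector $(w^r)_{r=0}^4$ is admissible, with $a(1,\tau)=(\tau-w)(\tau-\overline w)(\tau^2+1)$.

Choose a smooth $w:\R\to\mathbb C$ with $w(\sigma)=(2+i)\sigma$ for $|\sigma|\leq1$, with $w(\sigma)=\pm i$ for $\pm\sigma\geq2$, and with $\operatorname{Im}w(\sigma)\neq0$ for $\sigma\neq0$. For $h>0$ put
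\[
\phi(t)=\exp\Big(i\int_0^tw(h\sigma)\,d\sigma\Big).
\]
Then $J_1\phi/\phi=(w(ht)^r)_r+O(h)$ uniformly in $t$. We fix $h$ so small that $J_1\phi(t)$ is admissible for $|ht|\geq1$.

Now fix $t$ with $|ht|<1$, and put $y=ht$ and $z=(1-2i)h$. For small $x$ we have $\phi(t+x)=\phi(t)e^{2iyx}e^{-yx-zx^2/2}$. Hence, treating $y$ as a constant, we get at the point $t$
\[
(D-2y)^2\phi=(z-y^2)\phi,\qquad(D-2y)^4\phi=(y^4-6y^2z+3z^2)\phi .
\]
Since $\operatorname{Im}z\neq0$, the real and imaginary parts of $J_1\phi/\phi$ are independent. Substitution shows that $a\cdot J_1\phi(t)=0$ for the form given, with $X=\tau-2y$, by
\begin{align*}
a(1,\tau)&=X^4+6(y^2-h)X^2+5y^4-6y^2h+15h^2\\
&=(X^2-3h)^2+6y^2X^2+(5y^4-6y^2h+6h^2).
\end{align*}
This form is positive. Thus $J_1\phi(t)$ is admissible for all $t$.

Add to $\phi$ the function $\eta\zeta(t)e^{-\sqrt2t}$, where $\zeta$ is smooth, vanishes for $t\leq2/h$, and equals $1$ for large $t$. For $t\geq2/h$ the constant vector $e^tJ_1\phi$ changes uniformly by $O(\eta)$. So admissibility persists for small $\eta\neq0$, and we have item 2.

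Near every $t$ there is a smooth positive $a(t)$ with $a\cdot J_1\phi=0$, and for large $|t|$ we may take $a=a^\circ$. We join these choices by a partition of unity and divide by $a_4(t)>0$. This gives item 1. By the equation, $D^4\phi$ is a real linear combination of $\phi,\dots,D^3\phi$. Hence item 3 follows from admissibility.
\end{proof}

Fix $\kappa_1>1$ so large that the open set
\[
\mathcal A:=\{a\in\R^5:\kappa_1^{-1}<a(\xi)<\kappa_1\text{ for }|\xi|=1\}
\]
contains all the forms $a^\circ+b(t)$. \textbf{We put $\kappa_0:=2\kappa_1$.}

\begin{theorem}\label{Tresonance}
For every $N$ there are a smooth $a:\T^2\to\mathcal A$, smooth solutions $\psi_1,\dots,\psi_N$ of $Q_a\psi=0$ on $\T^2$, and a finite-dimensional space $V\subset C^\infty(\T^2;\R^5)$, such that the real-linear map
\begin{equation}
V\times H^4(\T^2)^N\to L_2(\T^2)^N,\qquad(c,v)\mapsto(Q_av_l+Q_c\psi_l)_{l=1}^N\label{onto}
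\end{equation}
is surjective.
\end{theorem}

\begin{remark}
The surjectivity of (\ref{onto}) is a non-self-adjoint form of Arnold's transversality hypothesis, which Colin de Verdi\`ere \cite{cdv} used to preserve multiple eigenvalues under perturbations.
\end{remark}

We postpone the proof to Section \ref{Sappendix}, and first use the theorem to correct polynomials.

\begin{theorem}\label{Tpoly}
Let $n\geq2$ and $j\geq4$. There is a fourth order operator $Q=A(y,\partial)$ on $\R^n$ which satisfies (\ref{class}) with $\kappa=\kappa_0$, whose coefficients are trigonometric polynomials in $(y_1,y_2)$, and which has the following property. For some real $\chi_\gamma\in C^\infty(\T^2)$ and every polynomial $f$ on $\R^n$ of degree at most $j$,
\begin{equation}
Q\Big(f+\sum_{4\leq|\gamma|\leq j}\chi_\gamma(y_1,y_2)\,\partial^\gamma f\Big)=0.\label{corrected}
\end{equation}
\end{theorem}

\begin{proof}
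We look for $Q=Q_a+(\partial_3^2+\dots+\partial_n^2)^2$ with $a:\T^2\to\mathcal A$. Every such operator satisfies (\ref{class}) with $\kappa=\kappa_0$. Let $Q^{(\beta)}$ be the operator with symbol $\partial_\xi^\beta A/\beta!$. Put $\chi_0=1$, and $\chi_\gamma=0$ for $1\leq|\gamma|\leq3$. By the Leibniz formula, the coefficient of $\partial^\gamma f$ in (\ref{corrected}) is $\sum_{\beta\leq\gamma}Q^{(\beta)}\chi_{\gamma-\beta}$ for $|\gamma|\leq j$. It vanishes for $|\gamma|\leq3$, because $Q$ has no lower order terms.

Write $\chi_\gamma=\delta^{-|\gamma|}X_\gamma$ with $\delta\neq0$. Then it remains to solve on $\T^2$ the system
\begin{equation}
Q_aX_\gamma+\sum_{0\neq\beta\leq\gamma}\delta^{|\beta|}Q^{(\beta)}X_{\gamma-\beta}=0,\qquad4\leq|\gamma|\leq j,\label{system}
\end{equation}
where $X_0=1$ and $X_\gamma=0$ for $1\leq|\gamma|\leq3$.

Let $N$ be the number of equations. Take $\psi_1,\dots,\psi_N$ and $V$ from Theorem \ref{Tresonance}, and call the coefficient given there $a^0$. Surjectivity is stable under small perturbations, so we may assume that $V$ consists of trigonometric polynomials. Put $a=a^0+g+c$. We regard $(c,X)\in V\times H^4(\T^2)^N$ as the unknown, and $(\delta,g)\in\R\times C(\T^2;\R^5)$ as a parameter.

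The left side of (\ref{system}) is a continuous polynomial map into $L_2(\T^2)^N$. It vanishes at $\delta=0$, $g=c=0$, $X=(\psi_1,\dots,\psi_N)$. At this point its derivative with respect to $(c,X)$ is (\ref{onto}), a surjection between Hilbert spaces. By the implicit function theorem, (\ref{system}) has a solution with small $c$ for all small $(\delta,g)$.

Choose small $\delta\neq0$ and small $g$ such that $a^0+g$ is a trigonometric polynomial. Then $a$ is a trigonometric polynomial with values in $\mathcal A$. The $X_\gamma$ are smooth, by elliptic regularity and induction on $|\gamma|$. As the system is real, we may replace them by their real parts.
\end{proof}

\begin{remark}
For second order periodic equations without lower order terms, the leading part of a solution of polynomial growth satisfies a homogenized equation, cf. \cite{al}, \cite{kp}. In Theorem \ref{Tpoly} the leading polynomial $f$ is arbitrary up to degree $j$.
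\end{remark}

\section{The approximation theorem and the widths of $K_p^\ast$}

We can now prove the main result.

\begin{theorem}\label{Tmain}
Let $n\geq2$, $M\geq2$, $0<\theta<1$ and $\eta>0$. For any $f_1,\dots,f_N\in C^{2M}(\overline B)$ there are $Q\in\mathcal E_M(\kappa_0)$ and $u_1,\dots,u_N\in C^\infty(\overline B)$ such that
\[
Qu_l=0,\qquad\|u_l-f_l\|_{C^{2M-1,\theta}(\overline B)}<\eta\qquad\text{for }l=1,\dots,N.
\]
One may take $Q=Q'\Delta^{M-2}$, where $Q'$ has order four and its coefficients are trigonometric polynomials in $x_1/\varepsilon$ and $x_2/\varepsilon$ for some $\varepsilon>0$.
\end{theorem}

\begin{proof}
We may assume that the $f_l$ are polynomials of degree at most $j$, where $j\geq4$. Put $g_l=\Delta^{M-2}f_l$. With $A$ and $\chi_\gamma$ from Theorem \ref{Tpoly}, define
\[
Q'=A(x/\varepsilon,\partial),\qquad
v_l=g_l+\sum_{4\leq|\gamma|\leq j}\varepsilon^{|\gamma|}\chi_\gamma(x/\varepsilon)\,\partial^\gamma g_l .
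\]
Formula (\ref{corrected}) for the polynomial $g_l(\varepsilon y)$ gives $Q'v_l=0$. On the ball $2\overline B$ the difference $v_l-g_l$ is $O(\varepsilon)$ in $C^3$ and $O(1)$ in $C^4$. Hence it is $O(\varepsilon^{1-\theta})$ in $C^{3,\theta}$. This settles the case $M=2$.

For $M>2$ let $\Gamma$ be a fundamental solution of $\Delta^{M-2}$, and let $\zeta\in C_0^\infty(2B)$ equal $1$ near $\overline B$. Put
\begin{equation}
u_l=f_l+\Gamma\ast\big(\zeta(v_l-g_l)\big).\label{lift}
\end{equation}
Then $\Delta^{M-2}u_l=v_l$ near $\overline B$, so $Q'\Delta^{M-2}u_l=0$ there. The Schauder estimate gives
\[
\|u_l-f_l\|_{C^{2M-1,\theta}(\overline B)}\leq C\|v_l-g_l\|_{C^{3,\theta}(2\overline B)}=O(\varepsilon^{1-\theta}).
\]
Finally, the symbol $A(x/\varepsilon,\xi)|\xi|^{2M-4}$ satisfies (\ref{class}) with $\kappa=\kappa_0$.
\end{proof}

In particular, for $M\geq2$ the solutions of equations in $\mathcal E_M(\kappa_0)$ satisfy neither of the estimates
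\[
\|\nabla u\|_{L_1(B/2)}\leq C\|u\|_{C(\overline B)},\qquad
\|u\|_{L_1(B/2)}\leq C\|u\|_{C^{2M-1}(\overline B\setminus(B/2))}
\]
with a constant independent of the operator. Such an estimate would pass to all smooth functions.

The restrictions on the order and on the number of derivatives are both necessary.

\begin{proposition}
1. For each fixed $\kappa$, the function $1-|x|^2$ is not an $L_2(B)$-limit of solutions of equations in $\mathcal E_1(\kappa)$.

2. For each $M\geq1$, the family $\{x^\alpha/\alpha!:|\alpha|=2M\}$ cannot be approximated in $W^{2M,1}(B)$ by solutions of a common equation (\ref{class}), even if $\kappa$ is allowed to vary.
\end{proposition}

\begin{proof}
Item 1 is the case $p=0$ of Lemma \ref{Lmax} below. For item 2, suppose that
\[
\sum_{|\alpha|=|\beta|=2M}\int_B|\partial^\beta u_\alpha-\delta_{\alpha\beta}|\,dx<|B| .
\]
Then the matrix $(\partial^\beta u_\alpha)$ is invertible on a set of positive measure. If $Qu_\alpha=0$ for all $\alpha$, the coefficients of $Q$ vanish almost everywhere on that set, which contradicts (\ref{class}).
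\end{proof}

We return to the ellipsoid $K_p^\ast$. For $M\leq p$ the next theorem agrees with \cite{kounchev1}; we include the short proof for our class.

\begin{theorem}\label{Twidths}
Let $n\geq2$, $p\geq1$, $M\geq1$ and $\kappa\geq1$.

1. If $M<p$, then $d_M(K_p^\ast;\kappa)=\infty$.

2. If $M=p$ or $M=p+1$, then $0<d_M(K_p^\ast;\kappa)<\infty$.

3. If $M\geq p+2$ and $\kappa\geq\kappa_0$, then $d_M(K_p^\ast;\kappa)=0$.
\end{theorem}

\begin{proof}
We start with three observations.

First, convolution with a fundamental solution of $\Delta^p$ gives $K_p^\ast=\widetilde S_p+K'$. Here $K'$ is bounded in $H^{2p}(B)$, and so it is relatively compact in $L_2(B)$.

Second, if $Q=L\Delta^p$ for a differential operator $L$, then $\widetilde S_p$ lies in the $L_2$-closure of $S(Q)$. Indeed, $u\in\widetilde S_p$ is the limit of the smooth solutions $u(rx)$ as $r\uparrow1$.

Third, suppose that $\dist(S(Q),K_p^\ast)<\infty$. Since the linear space $\widetilde S_p$ is contained in $K_p^\ast$, it lies in the closure of $S(Q)$. The coefficients are smooth, so
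\begin{equation}
Qf=0\quad\text{for every polynomial }f\text{ with }\Delta^pf=0.\label{axes}
\end{equation}

1. If $M<p$, then $f=x_1^{2M}$ violates (\ref{axes}).

2. The choice $Q=\Delta^M$ shows that the width is finite. Let $Q$ be any operator giving a finite distance, and fix $x$. On homogeneous polynomials of degree $2M$, the functional $f\mapsto A(x,\partial)f$ vanishes on the kernel of $\Delta^p$, by (\ref{axes}). So it factors through $\Delta^p$. This means that $A(x,\xi)=L(x,\xi)|\xi|^{2p}$, where $L$ is a form of degree $2M-2p$.

If $M=p$, then $S(Q)=\widetilde S_p$, and this space has positive distance from $|x|^{2p}$. If $M=p+1$, then $Q=L\Delta^p$ with $L\in\mathcal E_1(\kappa)$. Choose a polynomial $f\in K_p^\ast$ with $\Delta^pf=c(1-|x|^2)$, $c>0$. By Lemma \ref{Lmax}, its distance from the union of all these spaces $S(Q)$ is positive.

3. Let $\eta>0$, and choose polynomials $f_1,\dots,f_N$ which form an $\eta$-net for $K'$ in $L_2(B)$. Theorem \ref{Tmain} gives $Q=Q'\Delta^{M-2}\in\mathcal E_M(\kappa_0)$ with $\dist(S(Q),K')\leq2\eta$. Since $M-2\geq p$, the closure of $S(Q)$ contains $\widetilde S_p$. Hence $\dist(S(Q),K_p^\ast)\leq2\eta$.
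\end{proof}

It remains to prove the fact about second order operators used above.

\begin{lemma}\label{Lmax}
Let $p\geq0$, $L_k\in\mathcal E_1(\kappa)$ and $u_k\in S(L_k\Delta^p)$. If $u_k$ converges in $L_2(B)$ to a polynomial $f$, then $\Delta^pf(0)\leq\max_{|x|=1/2}\Delta^pf(x)$.
\end{lemma}

\begin{proof}
The function $v=\Delta^pu_k$ is smooth in $B$ and satisfies $L_kv=0$. The Krylov--Safonov estimate (\cite{ks}; \cite{gt}, Corollary 9.24) says that, for $B(x,r)\Subset B$ and $0<\tau\leq1$,
\begin{equation}
\operatorname*{osc}_{B(x,\tau r)}v\leq C\tau^\alpha\sup_{B(x,r)}|v|,\label{KS}
\end{equation}
where $C$ and $\alpha>0$ depend only on $n$ and $\kappa$. Compare $v(x)$ with its mollification at scale $\tau r$, and move $\Delta^p$ onto the mollifier. With $m=2p+n/2$ we obtain
\[
|v(x)|\leq C(\tau r)^{-m}\|u_k\|_{L_2}+C\tau^\alpha\sup_{B(x,r)}|v| .
\]
Put $\varrho(x)=3/4-|x|$ and $\Theta=\sup_{|x|<3/4}\varrho^m|v|<\infty$. The choice $r=\varrho(x)/2$ gives $\Theta\leq C\tau^{-m}\|u_k\|_{L_2}+C\tau^\alpha\Theta$. Taking $\tau$ small, we get $\Theta\leq C\|u_k\|_{L_2}$.

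By (\ref{KS}) the functions $\Delta^pu_k$ are therefore bounded and equicontinuous for $|x|\leq1/2$. They converge to $\Delta^pf$ as distributions, and hence uniformly on that ball. The maximum principle passes to the limit.
\end{proof}

\begin{remark}
We have not determined the least admissible value of $\kappa_0$, nor the value of $d_{p+1}(K_p^\ast;\kappa)$. The positivity for $M=p+1$ is asserted only for the class (\ref{class}).
\end{remark}

\section{One equation with a dense space of solutions}

For measurable coefficients a single space $S(Q)$ can be dense in $L_2(B)$. Its distance to every $K_p^\ast$ is then zero, also for $p>M$.

\begin{theorem}\label{Tdense}
Let $n\geq2$, $M\geq2$ and $\mu>0$. There is an operator $Q$ of the form (\ref{class}), with $\kappa=\kappa_0$ and measurable coefficients, which equals $\Delta^M$ outside a set of measure less than $\mu$, and for which the space
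\[
\Big\{u\in\bigcap_{q<\infty}W^{2M,q}(B):Qu=0\text{ a.e.}\Big\}
\]
is dense in $C^{2M-1}(\overline B)$.
\end{theorem}

The proof is an iteration in the manner of convex integration \cite{gromov}, \cite{ms}. We work with order four on $G=2\overline B$. Each step concentrates the error on thin slabs and removes it there by Theorem \ref{Tpoly}.

\begin{lemma}\label{Lstep}
There is $C=C(n)$ with the following property. Let $Q$ be a smooth fourth order operator (\ref{class}) on $G$ with $\kappa=\kappa_0$. Let $u_1,\dots,u_k\in C^\infty(G)$, $\tau,\eta\in(0,1)$ and $1\leq q<\infty$. Then there are a set $E\subset G$ with $|E|\leq C\tau$, an operator $Q'$ of the same kind which equals $Q$ outside $E$, and $u_1',\dots,u_k'\in C^\infty(G)$, such that
\begin{gather}
\|u_l'-u_l\|_{C^{3,1/2}(G)}\leq\eta,\qquad\|Q'u_l'\|_{L_q(G)}\leq\eta,\label{step1}\\
|\nabla^4(u_l'-u_l)|\leq C\tau^{-1}|Qu_l|+C\mathbf 1_E|\nabla^4u_l|+\eta .\label{step2}
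\end{gather}
\end{lemma}

\begin{proof}
Write $Q=A(x,\partial)$. Take a smooth $1$-periodic function $h$ of mean zero such that $|h|\leq3/\tau$, and $h=1$ outside $(0,\tau)+\mathbb Z$. Let $H$ be periodic with $H^{(4)}=h$. For $0<\sigma<1$ put
\[
\widetilde u_l=u_l-\sigma^4H(x_1/\sigma)\frac{Qu_l}{A(x,e_1)},\qquad
E=\{x\in G:x_1/\sigma\in(0,\tau)+\mathbb Z\}.
\]
Then $|E|\leq C\tau$. As $\sigma\to0$ we have $\widetilde u_l\to u_l$ in $C^{3,1/2}$ and, uniformly on $G$,
\[
|\nabla^4(\widetilde u_l-u_l)|\leq C\tau^{-1}|Qu_l|+O(\sigma),\qquad
Q\widetilde u_l=(1-h(x_1/\sigma))Qu_l+O(\sigma).
\]
In particular $Q\widetilde u_l=O(\sigma)$ outside $E$.

Let $A^\ast$ and $\chi_\gamma$ be given by Theorem \ref{Tpoly} with $j=4$, so that $A^\ast(y,\partial)\chi_\gamma=-A^\ast_\gamma$ for $|\gamma|=4$. Choose a smooth $\zeta:G\to[0,1]$ supported in $E$ for which $Z=\{x\in E:\zeta(x)\neq1\}$ has small measure. Put
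\[
Q'=(1-\zeta)Q+\zeta A^\ast(x/\varepsilon,\partial),\qquad
u_l'=\widetilde u_l+\varepsilon^4\zeta\sum_{|\gamma|=4}\chi_\gamma(x/\varepsilon)\,\partial^\gamma\widetilde u_l .
\]
By convexity $Q'$ satisfies (\ref{class}) with $\kappa=\kappa_0$. As $\varepsilon\to0$ we have $u_l'\to\widetilde u_l$ in $C^{3,1/2}$, and
\[
\nabla^4u_l'=\nabla^4\widetilde u_l+\zeta\sum_{|\gamma|=4}(\nabla^4\chi_\gamma)(x/\varepsilon)\,\partial^\gamma\widetilde u_l+O(\varepsilon).
\]
Hence $Q'u_l'$ is $O(\varepsilon)$ on $E\setminus Z$ and $O(\sigma)$ outside $E$. On $Z$ it is bounded by $C\|\nabla^4\widetilde u_l\|_\infty+O(\varepsilon)$. We obtain (\ref{step1}) and (\ref{step2}) by choosing first $\sigma$, then $|Z|$, and then $\varepsilon$ small enough.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Tdense}]
Let $f_1,f_2,\dots$ list the polynomials with rational coefficients, each one infinitely often. Start with $Q^1=\Delta^2$, $u_1^1=f_1$ and a small $\tau_1\in(0,1)$.

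Suppose that $Q^k$, $u_1^k,\dots,u_k^k$ and $\tau_k$ are given. By (\ref{step2}), Lemma \ref{Lstep} with $\tau=\tau_k$ produces functions with $\|\nabla^4u_l'\|_\infty\leq R_k$, where $R_k$ does not depend on $\eta$ or $q$. Choose $0<\tau_{k+1}\leq\tau_k/2$ with $R_k\tau_{k+1}^{1/(k+1)}\leq2^{-k}$. Then apply the lemma with
\[
\tau=\tau_k,\qquad\eta=2^{-k}\tau_{k+1},\qquad q=k+1 .
\]
This gives $Q^{k+1}$ and $u_1^{k+1},\dots,u_k^{k+1}$. We add $u_{k+1}^{k+1}=f_{k+1}$ and continue.

For $l<k$, the estimates (\ref{step1}) and (\ref{step2}) yield
\[
\|\nabla^4(u_l^{k+1}-u_l^k)\|_{L_k(G)}\leq C2^{1-k}+C\tau_k^{1/k}R_{k-1}+C2^{-k}\leq C'2^{-k}.
\]
So $u_l^k$ converges to some $u_l$ in every $W^{4,q}$, $q<\infty$, and $\|u_l-f_l\|_{C^{3,1/2}}\leq2^{1-l}$.

The measures of the sets on which the operators change add up to at most $2C\tau_1$, which we may assume to be less than $\mu$. Hence at almost every point the coefficients of $Q^k$ are eventually independent of $k$. The limit operator $Q^\infty$ satisfies (\ref{class}) with $\kappa=\kappa_0$. Since $Q^ku_l^k\to0$ in $L_1$, we have $Q^\infty u_l=0$ almost everywhere. Thus every polynomial is a $C^{3,1/2}(G)$-limit of solutions, which proves the theorem for $M=2$.

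For $M>2$ take $Q=Q^\infty\Delta^{M-2}$ and use (\ref{lift}). The resulting solutions approximate any given polynomial in $C^{2M-1}(\overline B)$ by the Schauder estimate. They lie in all $W^{2M,q}(B)$ by the Calder\'on--Zygmund estimate.
\end{proof}

\section{Appendix on layered operators}\label{Sappendix}

Let $\Omega=\{\pm1,\pm\sqrt2\}$. For $k\neq0$, the solutions of $a^\circ\cdot J_kv=0$ on an interval are the linear combinations of the four exponentials $e^{k\omega t}$, $\omega\in\Omega$.

\begin{definition}
A \textbf{resonant system} of size $N$ consists of a smooth function $a:\T\to\mathcal A$ of the variable $t$, distinct positive integers $k_1,\dots,k_N$, smooth functions $\phi_l$ on $\T$ with $a\cdot J_{k_l}\phi_l=0$, and proper open arcs $I_1,\dots,I_N$. We require that $a=a^\circ$ on $I_l$, and that at least two of the four exponentials occur in $\phi_l$ on $I_l$.
\end{definition}

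The arcs may be replaced by arbitrary subarcs. We write $\psi_l=e^{ik_ls}\phi_l(t)$, so that $Q_a\psi_l=0$.

\subsection{Transversality}

\begin{lemma}\label{Ltrans}
For every resonant system the map (\ref{onto}) is surjective for some finite-dimensional space $V$ of smooth functions supported in $\T\times\bigcup_lI_l$.
\end{lemma}

\begin{proof}
\textbf{(1)} The range of the elliptic operator $Q_a:H^4(\T^2)\to L_2(\T^2)$ is the annihilator of the kernel $\mathcal M$ of its transpose. This kernel is finite-dimensional and consists of smooth functions. So it suffices to prove the following: if $m_1,\dots,m_N\in\mathcal M$, and $\operatorname{Re}\sum_l\int m_l\,c\cdot J\psi_l=0$ for all real smooth $c$ with the stated support, then all $m_l$ vanish.

Put $k_{-l}=-k_l$, $\psi_{-l}=\overline{\psi_l}$, $m_{-l}=\overline{m_l}$ and $I_{-l}=I_l$. The assumption means that
\begin{equation}
\sum_{0<|l|\leq N}m_lJ\psi_l=0\qquad\text{on }\T\times\bigcup_lI_l.\label{relation}
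\end{equation}
Since $a$ does not depend on $s$, each $m_l$ is a finite sum $\sum_ke^{iks}\mu_{lk}(t)$ of elements of $\mathcal M$. Each $\mu_{lk}$ solves a linear ordinary differential equation with leading coefficient $a_4>0$. It therefore vanishes identically if it vanishes on an arc.

\textbf{(2)} Fix one arc $I_j$ and put $E_\omega=e^{is+\omega t}$. On $\T\times I_j$ we have, for all $l$,
\[
\psi_l=\sum_{\omega\in\Omega}c_{l\omega}E_\omega^{k_l},\qquad
m_l=\mu_{l0}(t)+\sum_{k\neq0}\sum_{\omega'\in\Omega}d_{lk\omega'}E_{\omega'}^k,
\]
where $\mu_{l0}$ is a polynomial. Now $JE_\omega^k=k^4E_\omega^k\,((-i\omega)^r)_{r=0}^4$, and the four vectors $((-i\omega)^r)_r$ are linearly independent. Hence (\ref{relation}) splits into
\begin{equation}
\sum_lk_l^4c_{l\omega}\,m_lE_\omega^{k_l}=0\qquad\text{for each }\omega\in\Omega.\label{split}
\end{equation}

Fix $\omega$, and note that
\[
E_{\omega'}^kE_\omega^{k_l}=E_\omega^{k+k_l}\,e^{k(\omega'-\omega)t}.
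\]
The three differences $\omega'-\omega$ with $\omega'\neq\omega$ have pairwise irrational ratios. Indeed, up to sign they are $\sqrt2-1$, $\sqrt2+1$, and one of $2$ and $2\sqrt2$. So a non-zero value of $k(\omega'-\omega)$ determines $k$ and $\omega'$, and then $k+k_l$ determines $l$. The terms with $k=0$ or $\omega'=\omega$ correspond to the value zero. By the linear independence of exponential polynomials with different exponents, (\ref{split}) gives
\[
c_{l\omega}d_{lk\omega'}=0\qquad\text{whenever }k\neq0\text{ and }\omega'\neq\omega .
\]
For $l=\pm j$ at least two of the $c_{l\omega}$ are non-zero, so all $d_{lk\omega'}$ vanish. By step (1), $m_{\pm j}$ depends only on $t$.

\textbf{(3)} This holds for every $j$. The terms of (\ref{relation}) now have different frequencies $k_l$ in $s$, so each of them vanishes. The first component gives $\mu_{l0}\psi_l=0$ on $\T\times I_l$. There $\psi_l$ is analytic and not identically zero. Hence $\mu_{l0}=0$ on $I_l$, and so $m_l=0$.
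\end{proof}

\subsection{Proof of Theorem \ref{Tresonance}}

\begin{proof}
By Lemma \ref{Ltrans} it suffices to construct resonant systems of every size. We use induction, starting from $a=a^\circ$ and $N=0$. Given a system of size $N$, choose pairwise disjoint arcs $I_0$ and $I_l',I_l''\subset I_l$, $1\leq l\leq N$, with $a=a^\circ$ on $I_0$. We may assume that $0\in I_0$. We shall insert a thin layer in $I_0$, retune the old solutions on the arcs $I_l''$, and leave the coefficient unchanged on the arcs $I_l'$.

\textbf{(1) Retuning the old solutions.} Apply Lemma \ref{Ltrans} with the arcs $I_l''$, and take the $k_l$-th Fourier coefficient in $s$ of the $l$-th component of (\ref{onto}). We obtain a finite-dimensional space $V_0\subset C^\infty(\T;\R^5)$ of functions supported in $\bigcup_lI_l''$ such that
\[
(c,v)\mapsto(a\cdot J_{k_l}v_l+c\cdot J_{k_l}\phi_l)_{l=1}^N
\]
maps $V_0\times H^4(\T)^N$ onto $L_2(\T)^N$. For $N=0$ we take $V_0=\{0\}$.

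Let $\beta\in L_2(\T;\R^5)$ with $\beta_4=0$. Since $H^4(\T)\subset C^3(\T)$, the left side of
\begin{equation}
(a+c+\beta)\cdot J_{k_l}(\phi_l+v_l)=0,\qquad l=1,\dots,N,\label{old}
\end{equation}
is a continuous polynomial map of $(\beta,c,v)$ into $L_2(\T)^N$. By the implicit function theorem, for small $\|\beta\|_{L_2}$ there is a solution $(c(\beta),v(\beta))$ of (\ref{old}) which is continuous in $\beta$ and vanishes at $\beta=0$.

\textbf{(2) The new solution.} Let $U$ be a closed ball about $0$ in $V_0$, so small that $a+c$ has values in $\mathcal A$ for all $c\in U$. Let $k$ be a large integer. By G\aa rding's inequality with the large parameter $k$, the operator $P_c=(a+c)\cdot J_k$ is invertible from $H^4(\T)$ to $L_2(\T)$, and $\|P_c^{-1}\|\leq Ck^4$. Here and below the estimates are uniform in $c\in U$.

Take $b,\phi,T$ from Lemma \ref{Lwave}, and fix $\zeta\in C_0^\infty(I_0)$ equal to $1$ near $0$. Define on $I_0$, and extend by zero,
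\[
\widetilde b(t)=b(kt),\qquad\widetilde\phi(t)=\zeta(t)\phi(kt),\qquad g=(a^\circ+\widetilde b)\cdot J_k\widetilde\phi .
\]
The function $g$ vanishes in a fixed neighbourhood of $0$. By item 2 of Lemma \ref{Lwave} it is exponentially small in $k$. Hence the smooth function $v=-P_c^{-1}g$ is exponentially small in $C^3$. The function $\phi_{N+1}=\widetilde\phi+v$ satisfies
\[
(a+c+\widetilde b)\cdot J_k\phi_{N+1}=\widetilde b\cdot J_kv .
\]
The right side is supported in $\operatorname{supp}\widetilde b$. It is exponentially small, because $b_4=0$.

For $|kt|\leq T$ the first four components of $J_k\phi_{N+1}(t)$ are exponentially close to those of $(J_1\phi)(kt)$. By item 3 of Lemma \ref{Lwave}, their real and imaginary parts are uniformly independent. For these $t$ let $b'(t)\in\R^5$ be the vector of least length with
\[
b_4'=0,\qquad b'\cdot J_k\phi_{N+1}=-\widetilde b\cdot J_kv,
\]
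and put $b'=0$ elsewhere. Then $b'$ is smooth, exponentially small, and supported in $\operatorname{supp}\widetilde b$. With $\beta(c):=\widetilde b+b'$ we have
\begin{equation}
(a+c+\beta(c))\cdot J_k\phi_{N+1}=0.\label{new}
\end{equation}
The map $c\mapsto\beta(c)$ is continuous from $U$ to $L_2$, and $\|\beta(c)\|_{L_2}=O(k^{-1/2})$.

\textbf{(3) Both conditions together.} For large $k$ the continuous map $c\mapsto c(\beta(c))$ takes $U$ into itself. By Brouwer's theorem it has a fixed point $c$. For the smooth coefficient $a'=a+c+\beta(c)$, both (\ref{old}) and (\ref{new}) hold, and the solutions are smooth. The values of $a'$ lie in $\mathcal A$. Outside $I_0$ this follows from the choice of $U$. On $I_0$ it follows from $a'=a^\circ+\widetilde b+b'$, since the forms $a^\circ+b(t)$ make up a compact subset of $\mathcal A$.

Finally, $a'=a^\circ$ on the arcs $I_l'$ and on $I_{N+1}'=(T/k,(T+1)/k)$. On such an arc the coefficients of the four exponentials depend continuously on the $3$-jet of a solution at one point. As $k\to\infty$, the old solutions change by $o(1)$ in $C^3$, and $\phi_{N+1}(t/k)$ tends to $c_1e^{-t}+c_2e^{-\sqrt2t}$ in $C^3[T,T+1]$. So each of the $N+1$ solutions contains at least two exponentials on its own arc. Taking $k_{N+1}=k$ larger than $k_1,\dots,k_N$, we obtain a resonant system of size $N+1$.
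\end{proof}

\end{document}
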